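\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\proj}{\mathrm{proj}}
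\newcommand{\Ind}{\mathbf{1}}

\begin{document}
\title{Relative-Error Regression of General ReLUs\\ with Optimal Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agnostic regression of a ReLU with an arbitrary threshold, under Gaussian inputs and with query access to the labels. Diakonikolas, Kane and Ma recently obtained error $O(\opt)+\eps$ from $d\,\polylog(1/\eps)+\tilde O(\min\{1/p,1/\eps\})$ queries, where $p$ is the probability that the best ReLU is positive. We give an algorithm that takes a lower bound $p$ on this probability and returns a ReLU of error $(1+\gamma)\opt$, with no additive term, from
\[
O\big(d\log\log(1/p)/\gamma\big)+\poly(1/\gamma)/p
\]
queries. It runs in polynomial time for every fixed $\gamma$ and needs no bound on the weights or the labels. We also prove that every learner needs $\Omega(d\log\log(1/p)/\gamma)$ queries, and $\Omega(1/(\gamma p))$ queries when $d\ge\log^2(1/p)$. In that range, the query complexity of every fixed approximation ratio larger than one is therefore $\Theta(d\log\log(1/p)+1/p)$.
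\end{abstract}

\section{Introduction}

In ReLU regression one fits a function $\sigma(W\cdot x-t)$, where $\sigma(z)=\max\{z,0\}$, to arbitrary labels, and compares its squared loss with the loss $\opt$ of the best such function. For Gaussian inputs and random examples, there is strong evidence that error $\opt+\eps$ is out of reach in polynomial time \cite{DKR23}. Error $O(\opt)+\eps$ is achievable for all thresholds \cite{GV25,ZWDD25}. Very recently, Liu, Wang and Yan \cite{LWY27} reached $(1+\gamma)\opt+\eps$ with a statistical query algorithm whose cost is a polynomial of degree depending on $\gamma$.

A learner that chooses its own inputs can use far fewer labels. Diakonikolas, Kane and Ma \cite{DKM26}, building on their work on halfspaces \cite{DKM24}, obtained error $O(\opt)+\eps$ in polynomial time with
\begin{equation}\label{eq:old}
d\,\polylog(R^2/\eps)+\tilde O(\min\{1/p,R^2/\eps\})
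\end{equation}
queries. Here $R$ bounds $\norm W$, and the \emph{bias} $p$ is the probability that the best ReLU is positive. The query learner of \cite{DKKTZ23} reaches $\opt+\eps$ for ReLUs of bounded norm, using $\poly(d/\eps)$ queries and $\poly(d)2^{\poly(1/\eps)}$ time. On arbitrary data, Li and Tai \cite{LT25} obtain ratio $1+\gamma$ from $\tilde O(d/\gamma^2)$ labels, given an oracle for a nonconvex problem. Their bound has an additive term of $\gamma$ times the squared norm of the optimal preactivation, and on arbitrary data some additive term is unavoidable \cite{GHM23}. For \emph{linear} regression, by contrast, $O(d/\gamma)$ labels give error $(1+\gamma)\opt$ \cite{CP19}. This suggests a question:
\begin{quote}
\emph{Can a general Gaussian ReLU be learned efficiently to error $(1+\gamma)\opt$, and exactly how many queries does this take?}
\end{quote}

\paragraph{Our Results}
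We improve the approximation ratio and the query bound of \cite{DKM26} together (the formal statement is Theorem~\ref{th:main}).

\begin{theorem}[Main Algorithmic Result, Informal]
Let $\opt_p$ be the least error of a ReLU of bias at least $p$. Given $p$ and $\gamma$, one can find a ReLU of error at most $(1+\gamma)\opt_p$ with $O(d\log\log(1/p)/\gamma)+\poly(1/\gamma)/p$ queries, in time $2^{\poly(1/\gamma)}\poly(d/p)$.
\end{theorem}

Neither $\eps$ nor $R$ appears. If they are supplied, $1/p$ may be replaced by $\min\{1/p,R^2/(\gamma\eps)\}$ at the price of additive error $\eps$ (Corollary~\ref{cor:additive}). For fixed $\gamma$, the polylogarithm in the first term of \eqref{eq:old} thus becomes at most a double logarithm, and the logarithms in the second term disappear.

The double logarithm is necessary. The next result (formally, Theorem~\ref{th:lb}) sharpens the bound $\tilde\Omega(d+1/p^{1-o(1)})$ of \cite{DKM26}, although their hard instances have much less noise than ours.

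\begin{theorem}[Query Lower Bound, Informal]
Every learner with error $(1+\gamma)\opt_p$ makes $\Omega(d\log\log(1/p)/\gamma)$ queries, whatever its running time and hypothesis class. If $d\ge\log^2(1/p)$, it also makes $\Omega(1/(\gamma p))$ queries.
\end{theorem}

So the first term of our bound is optimal jointly in $d$, $p$ and $\gamma$. The whole bound is optimal for fixed $\gamma$ when $d\ge\log^2(1/p)$. We do not determine the right power of $1/\gamma$ in the second term.

\paragraph{Preliminaries and Notation}
A \emph{ReLU} is a function $\sigma(\ell)$ with $\ell:\R^d\to\R$ affine. Its \emph{weight} is $\nabla\ell$ and its \emph{bias} is $\Pr[\ell(x)>0]$, where $x\sim N(0,I)$. Let $\HH_p$ consist of the zero function and all ReLUs of bias at least $p$. For a subspace $S$, let $\HH_p(S)$ be the members whose weight lies in $S$.

\begin{definition}[Relative-Error ReLU Regression with Queries]
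A labeling $y$ assigns a real random variable $y(x)$ to each $x\in\R^d$, with $\E y^2<\infty$ for Gaussian $x$. A query at $x$ returns an independent copy of $y(x)$. Put $\err(h)=\E(h(x)-y(x))^2$ and $\opt_p=\min_{h\in\HH_p}\err(h)$. Given $p$ and $\gamma$, the goal is to find $\hat h$ with $\err(\hat h)\le(1+\gamma)\opt_p$.
\end{definition}

Our output is always a ReLU, though its bias may be below $p$. Section~\ref{sec:lb} explains why $p$ has to be an input. For functions and labelings, $\ip fg=\E[fg]$, $\norm f^2=\E f^2$, and $\norm f_A^2=\E[f^2\Ind_A]$. We write $x_S=\proj_Sx$ and $t_+=\sigma(t)$. As in \cite{DKM26}, for $z\sim N(0,1)$ with density $\psi$ we put $\Phi(t)=\Pr[z>t]$ and $V(t)=\E\sigma(z-t)^2$. We also use $\mu(t)=\E[z-t\mid z>t]$, which is of order $1/t$ for large $t$. The number $T$ is defined by $\Phi(T)=p$, so $\log(2+T)=\Theta(\log\log(8/p))$ for $p\le1/2$.

The letters $c,C$ denote positive absolute constants. In the upper bound we assume, at the cost of constant factors, that $T\ge6$ and that $\gamma$ is below a small absolute constant. Running time counts real operations. Evaluating $\Phi^{-1}$, and integrating or sampling an explicit density in at most two dimensions, have unit cost.

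\paragraph{Organization}
Section~\ref{sec:local} obtains relative error from a warm start when the noise is small. Section~\ref{sec:global} treats general labels and proves the main theorem. Section~\ref{sec:lb} contains the lower bounds. Proofs omitted from these sections are in the appendix.

\section{Warm-up: Relative Error from a Warm Start}\label{sec:local}

Suppose we hold a ReLU $h_1=\sigma(\ell_1)$ at small constant relative distance from a good ReLU $h^*$. A gradient method that draws new labels at each step pays for every halving of the error. We reuse one batch instead, and finish with a least-squares fit, which is exact when the noise vanishes. For a batch of points, let $\hat Pf$ denote the affine least-squares fit to the values of $f$ on the batch.

\begin{algorithm}[H]
\caption{\textsc{Refine}$(\sigma(\ell_1))$}
\begin{algorithmic}[1]
\State $n\gets\lceil C(d/\gamma+\gamma^{-2})\rceil$. If any step below is undefined, return the input.
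\State Query $n$ points from $N(0,I)$ conditioned on $\{\ell_1>0\}$.
\State Starting at $\ell_1$, iterate $\ell\gets\ell+\hat P(y-\sigma(\ell))$ on this batch $\lceil C\log n\rceil$ times, obtaining $\ell_2$.
\State Query $n$ new points from $N(0,I)$ conditioned on $\{\ell_2>0\}$.
\State \Return $\sigma(\ell_3)$, where $\ell_3=\hat Py$ on the new batch.
\end{algorithmic}
\end{algorithm}

Line 3 is a preconditioned form of the GLM-tron update \cite{KKKS11}, and line 5 is a Gauss--Newton step.

\begin{theorem}[Local Refinement]\label{th:local}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $h^*\ne0$ be a ReLU with $\eta:=\norm{y-h^*}/\norm{h^*}\le c_0$ and $\norm{h_1-h^*}\le c_0\norm{h^*}$. With probability at least $0.9$, \textsc{Refine}$(h_1)$ returns a ReLU of error at most $(1+C\gamma+C\eta^{1/8})\err(h^*)$. It always uses $O(d/\gamma+\gamma^{-2})$ queries and $\poly(d/\gamma)$ time.
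\end{theorem}

The bias does not enter this statement. The reason is that a Gaussian conditioned on any halfspace is log-concave, which gives the following estimate with absolute constants.

\begin{lemma}[Stability of the Active Region]\label{lm:geometry}
Let $h=\sigma(\ell)\neq0$ and $h'=\sigma(\ell')$, with $H=\{\ell>0\}$ and $H'=\{\ell'>0\}$. Suppose $\min\{\norm{h-h'},\norm{\ell-\ell'}_H\}\le\eps\norm h$ with $0<\eps\le c$. Then $\norm{\ell-\ell'}_H\le C\eps\norm h$ and $\Pr[H\triangle H']\le C\sqrt\eps\,\Pr[H]$. Moreover, every affine $k$ satisfies $\norm k_{H\triangle H'}\le C\eps^{1/8}\norm k_H$, and so $\frac12\norm k_H\le\norm k_{H'}\le2\norm k_H$.
\end{lemma}

Both statements are proved in Appendix~\ref{app:local}.

\section{Learning an Arbitrary ReLU to Relative Error}\label{sec:global}

\begin{theorem}\label{th:main}
There are an absolute constant $C$ and an algorithm that, given $p,\gamma\in(0,1/2]$ and query access to any labeling $y$, makes
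\[
O\left(\frac{d\log\log(8/p)}{\gamma}+\frac1{\gamma^{C}p}\right)
\]
queries, runs in time $2^{\poly(1/\gamma)}\poly(d/p)$, and with probability at least $2/3$ outputs a ReLU $\hat h$ with $\err(\hat h)\le(1+\gamma)\opt_p$.
\end{theorem}

\begin{corollary}\label{cor:additive}
Let $0<\eps\le R^2$, let $h^*$ be any ReLU whose weight has norm at most $R$, and let $p\in[0,1/2]$ be a given lower bound on its bias. Error $(1+\gamma)\err(h^*)+\eps$ is achievable within the bounds of Theorem~\ref{th:main}, with $p$ replaced by $\max\{p,\gamma\eps/(4R^2)\}$.
\end{corollary}

A constant-factor learner may return zero unless the best ReLU explains most of $\norm y^2$. For ratio $1+\gamma$ we must find a ReLU that explains only a $\gamma$ fraction, and the labels may contain many such ReLUs. We therefore maintain a subspace $S$ and enlarge it using smoothed gradients of the labels. Dimension reduction by smoothed gradients is due to \cite{DKKTZ23}, and \cite{DKM24} queries Gaussian perturbations of a rare example to initialize a halfspace learner. Our task is to finish in $O(\log T/\gamma)$ steps of about $d$ queries each. The lemmas of this section are proved in Appendix~\ref{app:global}.

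Fix a nonconstant ReLU $h=r\sigma(w\cdot x-t)$ with $w\in\s^{d-1}$. Write $w=w_S+\theta u$, where $\theta\ge0$ and, if $\theta>0$, $u$ is a unit vector in $S^\perp$. Define
\[
\bar h=\E[h\mid x_S],\qquad \lambda(S)=\theta/\mu(t).
\]
Thus $\lambda$ measures the missing part of $w$ on the scale at which $h$ varies. For $h\in\HH_p$ it is at most $T+2$ (Fact~\ref{fact:tail}), and it cannot increase when $S$ grows.

\paragraph{From Excess Error to Correlation}
Freezing $u\cdot x$ turns $h$ into a ReLU with weight in $S$. Hence, if all such ReLUs are worse than $h$, the labels correlate with $h-\bar h$. This observation appears in \cite[Lemma 3.4]{LWY27}. By rescaling the frozen ReLUs to a common norm we gain a term quadratic in $\lambda$, and this term is what makes our dependence on $1/\gamma$ linear. Throughout, $\zeta=\gamma^{18}$ and $p'=\zeta^4p$.

\begin{lemma}[Rescaled Slices]\label{lm:slice}
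If $h\in\HH_p$, then some $g\in\HH_{p'}(S)$ satisfies
\[
\err(g)\le\err(h)+2\ip y{h-\bar h}-\tfrac15\norm h^2\min\{1,\lambda(S)^2\}+6\zeta\norm y\norm h .
\]
\end{lemma}

\paragraph{Subspace Update}
The \emph{energy distribution} of a labeling $y'$ has density $\E[y'(x)^2\mid x]/\norm{y'}^2$ with respect to $N(0,I)$. We estimate gradients near points drawn from it; a related weighting by squared residuals is used in \cite{LWY27}. For $\rho\in(0,1)$, $a\in\R^d$, $b\in S^\perp$ and a scale $L\ge1$, put
\[
X_\rho(a,b)=a_S+\sqrt{1-\rho^2}\,a_{S^\perp}+\rho b,\qquad \nu_L(\rho)=\frac{1+L}{(1+L\rho)^2}.
\]
The function $\nu_L$ is a probability density on $(0,1)$. All vectors named $b$ below are independent standard Gaussians in $S^\perp$.

\begin{algorithm}[H]
\caption{\textsc{Expand}$(S,y',L,J)$}
\begin{algorithmic}[1]
\State $m\gets J\lceil d/J^2\rceil$
\For{$i=1,\dots,J$}
\State Draw $x_i$ from the energy distribution of $y'$, draw $\rho_i\sim\nu_L$, and set $a_i=X_{\rho_i}(x_i,b_i)$.
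\State Query $y_{ij}=y'(X_{\rho_i}(a_i,b_{ij}))$ for $j=1,\dots,m$.
\State Sort the indices $j$ by $|y_{ij}|$ and cut them into $J$ consecutive groups of equal size.
\State For each group, form the sum of $y_{ij}b_{ij}$ over that group.
\EndFor
\State \Return the span $S'$ of $S$ and these $J^2$ sums.
\end{algorithmic}
\end{algorithm}

Line 4 uses at most $d+J^2$ queries in total. A single sum may be almost all noise. However, a linear combination of the sums is correlated with $u$, and the algorithm does not need to know its coefficients. The sorting lets this combination omit unusually large labels.

\begin{lemma}[Progress]\label{lm:progress}
Let $\lambda=\lambda(S)>0$. Suppose that either $1\le L/2\le\lambda\le L$ or $\lambda\le L=1$, and that
\[
\kappa:=\frac{\ip{y'}{h-\bar h}}{\norm{y'}\,\norm h\min\{1,\lambda\}}>0,\qquad J\ge C\kappa^{-8}.
\]
Then $\lambda(S')^2\le(1-c\kappa^2)\lambda^2$ with probability at least $1-3J^{-1/4}$.
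\end{lemma}

\paragraph{Sampling by Energy}
Finding the points $x_i$ by plain Gaussian sampling in every round would multiply $1/p$ by a power of $\log T$. To avoid this we inflate the variance on the subspace found in the first few rounds. Let $k_S=1+\dim S$ and $q_S=N(0,I+\proj_S/k_S)$, and let $\omega_S$ be the density of $N(0,I)$ with respect to $q_S$.

The procedure $\textsc{Clip}(y_0,S,N)$ queries a labeling $y_0$ at $N$ points from $q_S$, and lets $\Lambda$ be the largest observed value of $\omega_Sy_0^2$. It returns the labeling $y'=y_0\Ind\{\omega_Sy_0^2\le\Lambda\}$. To sample from the energy distribution of $y'$, draw $x\sim q_S$, query it, and accept with probability $\omega_S(x)y'(x)^2/\Lambda$ (never, if $\Lambda=0$). Each attempt succeeds with probability $\norm{y'}^2/\Lambda$.

\begin{lemma}[Clipping]\label{lm:clip}
With probability at least $0.99$, we have $\Lambda\le200N\norm{y_0}^2$ and, simultaneously for all functions $g$,
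$|\ip{y_0-y'}g|\le C\norm{y_0}\big(\E[\omega_Sg^4]/N\big)^{1/4}$.
\end{lemma}

\begin{lemma}[Gain from Inflation]\label{lm:inflate}
If $h\in\HH_p$ is constant or has $\lambda(S)\le T/3$, then $\E[\omega_Sh^4]\le Ck_S\norm h^4/(T^2p)$.
\end{lemma}

The factor $T^{-2}$ pays for all later rounds, and also for a final search over a net.

\begin{lemma}[Fitting in a Subspace]\label{lm:fit}
There is a procedure $\textsc{Fit}(S)$ that makes $\gamma^{-O(1)}k_S^2\log T/(T^2p)$ queries and runs in time $(T/\gamma)^{O(k_S)}\poly(d/p)$. With probability at least $0.98$ it returns a ReLU of error at most $\inf_{g\in\HH_{p'}(S)}\err(g)+C\zeta\norm y^2$.
\end{lemma}

\paragraph{Putting the Steps Together}
The next procedure takes a ReLU $h_0$ and explores the residual $y-h_0$. Its excess error is then proportional to $\err(h_0)$, up to a very small multiple of $\norm y^2$.

\begin{algorithm}[H]
\caption{\textsc{Search}$(h_0)$}
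\begin{algorithmic}[1]
\State $S\gets$ the span of the weight of $h_0$; \ $K\gets\lceil C/\gamma\rceil$; \ $L_0\gets2^{\lceil\log_2(T+2)\rceil}$.
\State $J\gets\lceil\gamma^{-5}\rceil$; \ $N\gets\lceil\gamma^{-80}/p\rceil$; \ $y'\gets\textsc{Clip}(y-h_0,\{0\},N)$.
\For{$L=L_0,L_0/2,\dots,1$}
\If{$L=L_0/8$}
\State $S_1\gets S$; \ $J\gets\lceil\gamma^{-5}\log_2^4L_0\rceil$; \ $N\gets\lceil\gamma^{-80}k_{S_1}/(T^2p)\rceil$; \ $y'\gets\textsc{Clip}(y-h_0,S_1,N)$.
\EndIf
\State Repeat $S\gets\textsc{Expand}(S,y',L,J)$ $K$ times. Abandon a call, leaving $S$ unchanged, if its energy samples take more than $J^2N\gamma^{-18}$ attempts.
\EndFor
\State \Return $\textsc{Fit}(S)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pr:search}
\textsc{Search}$(h_0)$ obeys the query and time bounds of Theorem~\ref{th:main}. With probability at least $0.9$ its output has error at most $\opt_p+2\gamma\big(\err(h_0)+\gamma^{16}\norm y^2\big)$.
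\end{proposition}

Finally, we select among candidates by running the pairwise test of \cite{DKM26} at accuracy $\gamma$.

\begin{lemma}[Selection]\label{lm:select}
Given $m$ ReLUs, $O(m^2\gamma^{-2}\log(m/\delta))$ queries suffice to select, with probability $1-\delta$, one whose error is within a factor $1+C\gamma$ of the smallest.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Compute $h_1=\textsc{Search}(0)$, $h_2=\textsc{Refine}(h_1)$ and $h_3=\textsc{Search}(h_2)$, and select among them with $\delta=0.01$. The costs are as claimed, and the failure probabilities sum to less than $1/3$. It suffices to show that one candidate has error $(1+C\gamma)\opt_p$, and then to rescale $\gamma$.

The class $\HH_p$ is a cone. Its members of unit norm form a continuous image of $\s^{d-1}\times[-\infty,T]$, with $t=-\infty$ giving the constant $1$. So a minimizer $h^*$ exists, and $\norm y^2=\opt_p+\norm{h^*}^2$. Put $\eta=\sqrt{\opt_p}/\norm{h^*}$, with $\eta=\infty$ if $h^*=0$.

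We have $\err(h_1)\le\opt_p+4\gamma\norm y^2$. If $\eta\ge c_0/4$, then $\norm y^2\le C\opt_p$ and $h_1$ suffices. Otherwise
\[
\norm{h_1-h^*}\le\sqrt{\err(h_1)}+\sqrt{\opt_p}\le(c_0/2+3\sqrt\gamma)\norm{h^*}\le c_0\norm{h^*},
\]
so Theorem~\ref{th:local} applies. If $\eta\le\gamma^8$, it shows that $h_2$ suffices. In the remaining case, $\err(h_2)\le C\opt_p$ and $\gamma^{16}\norm y^2\le2\opt_p$, so $h_3$ suffices.
\end{proof}

Running the algorithm $O(\log(1/\delta))$ times and applying Lemma~\ref{lm:select} raises the success probability to $1-\delta$.

\section{Query Complexity Lower Bounds}\label{sec:lb}

Our lower bound holds even when the norm and threshold of the comparator are known and some additive error is allowed. The proofs for this section are in Appendix~\ref{app:lb}.

\begin{theorem}\label{th:lb}
For every $\Gamma\ge1$ there is $c_\Gamma>0$ such that the following holds. Let $d\ge2$, $0<p\le1/2$, $0<\gamma\le\Gamma$ and $0\le\eps\le c_\Gamma p/\log(1/p)$. Suppose an algorithm makes at most $M$ queries and, for every labeling, outputs with probability at least $2/3$ a function $\hat h$ with
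\[
\err(\hat h)\le(1+\gamma)\min_{w\in\s^{d-1}}\err(\sigma(w\cdot x-T))+\eps .
\]
Then $M\ge c_\Gamma\,d\log\log(8/p)/\gamma$. If $d\ge\log^2(1/p)$, then also $M\ge c_\Gamma/(\gamma p)$.
\end{theorem}

The adversary rounds the labels to constantly many values and reveals each with probability $O(\gamma)$. A query then carries $O(\gamma)$ bits. The learner must still locate $w$ to within $O(1/T)$, which takes $\Omega(d\log T)$ bits. For the second bound we also erase the labels outside a ball, as in \cite{DKM26}.

The proof shows, too, that a bound in terms of $1/p$ requires $p$ to be supplied. For $d\ge\log^2(1/\eps)$, a learner that achieves $O(\opt)+\eps$ against all ReLUs with $\norm W\le1$ must, with constant probability, spend $\tilde\Omega(1/\eps)$ queries on some noiseless ReLU of bias $1/2$. We accordingly read \eqref{eq:old} with $p$ given as well.

Only \textsc{Fit} takes time superpolynomial in $1/\gamma$. For learners that output a ReLU, \cite{DKKTZ23} gave evidence from small-set expansion that such a cost is inherent. In our setting there is a direct reduction from clique.

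\begin{proposition}\label{pr:hard}
There is a constant $p$ such that any learner that outputs a ReLU of error $(1+\gamma)\opt_p$ in time $\poly(d/\gamma)$ computes the clique number of a graph in randomized polynomial time.
\end{proposition}

\appendix
\section*{Appendix}

\paragraph{Structure of Appendix}
Appendix~\ref{app:background} collects standard facts. Appendices~\ref{app:local}, \ref{app:global} and \ref{app:lb} prove the remaining statements of Sections~\ref{sec:local}, \ref{sec:global} and \ref{sec:lb}, in that order.

\section{Background}\label{app:background}

\begin{fact}[Gaussian Tails]\label{fact:tail}
Write $\mu,\Phi,V$ for the values at $t\in\R$.
\begin{enumerate}
\item[(a)] $\mu^2\Phi\le V\le2\mu^2\Phi$ and $\E\sigma(z-t)^4\le24\mu^4\Phi$. Hence a ReLU $h$ of bias $q>0$ has $\E h^4\le24\norm h^4/q$.
\item[(b)] $V(t+v)\le V(t)e^{-v/\mu}$ for $v\ge0$.
\item[(c)] $t_+\le1/\mu\le t_++2$. If $t\ge0$, then $\mu\le1$, $V\le\Phi$ and $\psi(t)\le(1+t)\Phi$.
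\item[(d)] If $0\le t\le t'$, then $\Phi(t')/\Phi(t)$ and $V(t')/V(t)$ are at most $e^{-(t'^2-t^2)/2}$.
\end{enumerate}
\end{fact}
\begin{proof}
Let $I_k(t)=\E[(z-t)^k\Ind\{z>t\}]=\psi(t)\int_0^\infty v^ke^{-tv-v^2/2}dv$. This formula gives (d). It also shows that $\mu=I_1/I_0$ decreases, since its derivative is minus a variance. As $I_k(s)=k\int_s^\infty I_{k-1}$, induction gives $I_k(s)\le k\mu(t)I_{k-1}(s)$ for $s\ge t$. With Jensen's inequality this proves (a), and with $V'=-2I_1$ it proves (b). Integration by parts gives $V+t\mu\Phi=\Phi$, so $\mu^2+t\mu\le1\le2\mu^2+t\mu$. These relations and $\psi=(t+\mu)\Phi$ give (c).
\end{proof}

\begin{fact}[\cite{CW01,LV07}]\label{fact:lc}
If $k$ is affine and $\E k^2=1$ under a log-concave distribution, then $\E k^4\le C$, $\Pr[|k|>s]\le Ce^{-cs}$ and $\Pr[|k|\le s]\le Cs$ for all $s>0$.
\end{fact}

Let $H$ be a halfspace or $\R^d$, and let $A\subseteq H$ have $\Pr[A]=\beta\Pr[H]$. The small-ball and fourth-moment bounds of Fact~\ref{fact:lc} give, for every affine $k$,
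\begin{equation}\label{eq:subset}
c\beta^{3/2}\norm k_H\le\norm k_A\le C\beta^{1/4}\norm k_H .
\end{equation}

\begin{fact}[see \cite{Ver18}]\label{fact:std}
(a) For a family of sets of VC dimension $O(d)$, $O(d)$ samples estimate all probabilities to within $1/8$, with probability $0.999$.
(b) A standard Gaussian matrix with at most $n$ rows and $n$ columns has operator norm at most $3\sqrt n$, except with probability $e^{-n/2}$.
(c) From $O(\tau^{-2}\log(1/\delta))$ samples, the median of means estimates an expectation to within $\tau$ standard deviations, with probability $1-\delta$.
\end{fact}

\section{Omitted Proofs from Section~\ref{sec:local}}\label{app:local}

\subsection{Proof of Lemma~\ref{lm:geometry}}

Note that $\norm\ell_H=\norm h$. On $H$ we have $|h-h'|\ge\min\{|\ell-\ell'|,\ell\}$. The small-ball bound therefore gives $\norm{h-h'}\ge c\min\{\norm{\ell-\ell'}_H,\norm h\}$. For small $\eps$ this proves the first claim.

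Next, let $k,k'$ be affine, with $A=\{k>0\}\neq\emptyset$ and $\norm{k-k'}_A\le\delta\norm k_A$. Put $\tau=\sqrt\delta\,\norm k_A/\sqrt{\Pr[A]}$. At a point of $A$ where $k'\le0$, either $k\le\tau$ or $|k-k'|\ge\tau$. The small-ball bound and Markov's inequality give
\begin{equation}\label{eq:oneside}
\Pr[k'\le0\mid A]\le C\sqrt\delta .
\end{equation}
For $s\in[0,1]$ let $\ell_s=\ell+s(\ell'-\ell)$ and $H_s=\{\ell_s>0\}$. By \eqref{eq:oneside}, $\Pr[H\setminus H_s]\le C\sqrt\eps\,\Pr[H]$. Also $\norm{\ell_s}_{H_s}\ge\norm h-\norm{\ell_s-\ell}_H\ge\norm h/2$. In particular $\ell_s\not\equiv0$, so $\Pr[H_s]$ is continuous in $s$.

Suppose $\Pr[H_s]\le2\Pr[H]$. Then $H\cap H_s$ has at least a quarter of the mass of $H_s$, and \eqref{eq:subset} gives $\norm k_{H_s}\le C\norm k_H$ for all affine $k$. Thus $\norm{\ell_s-\ell}_{H_s}\le C\eps\norm{\ell_s}_{H_s}$, and \eqref{eq:oneside} gives $\Pr[H_s\setminus H]\le C\sqrt\eps\,\Pr[H]$. Hence $\Pr[H_s]\le1.5\Pr[H]$. By continuity these conclusions hold for all $s\in[0,1]$. Taking $s=1$ proves the second claim. The third follows from \eqref{eq:subset} applied to $H\setminus H'\subseteq H$ and to $H'\setminus H\subseteq H'$. \qed

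\subsection{Proof of Theorem~\ref{th:local}}

Write $h^*=\sigma(\ell^*)$, $\xi=y-h^*$, $H^*=\{\ell^*>0\}$ and $H_i=\{\ell_i>0\}$. For a batch $x_1,\dots,x_n$ drawn from a region $H$, put $\ip fg_n=\frac{\Pr[H]}n\sum_if(x_i)g(x_i)$, with norm $\norm\cdot_n$. With probability $0.99$, every affine $k$ satisfies
\begin{equation}\label{eq:batch}
|k(x_i)|\ge\frac{c\norm k_H}{\sqrt{\Pr[H]}}\ \text{ for at least $3n/4$ indices $i$},\qquad c\norm k_H\le\norm k_n\le C\norm k_H .
\end{equation}
The first statement follows from Facts~\ref{fact:lc} and \ref{fact:std}(a), and implies the lower bound on $\norm k_n$; this is the small-ball method \cite{KM15}. For the upper bound, take the basis $e_0,\dots,e_d$ of affine functions consisting of $1$, the standardized coordinate normal to $H$, and $d-1$ Gaussian coordinates. It is orthonormal conditionally on $H$. Apply Markov's inequality to $e_1$ and Fact~\ref{fact:std}(b) to $e_2,\dots,e_d$.

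\paragraph{The first batch}
With probability $0.99$, $\norm\xi_n\le10\norm\xi$. Lemma~\ref{lm:geometry} and \eqref{eq:batch} give $\norm{\ell_1-\ell^*}_n\le Cc_0\norm{h^*}$. Apply \eqref{eq:batch} to $\ell_1$, which is positive on the batch. For a small absolute constant $c_1$, any $\ell$ with $\norm{\ell-\ell_1}_n\le c_1\norm{h^*}$ is positive on all but $n/16$ of the resulting $3n/4$ points. If $c_0$ is small, $\ell^*$ lies in this ball. For $\ell$ in the ball, $\ell$ and $\ell^*$ are then both positive on at least $5n/8$ points. By \eqref{eq:batch} for $k=\ell-\ell^*$, these points carry a constant fraction of $\norm{\ell-\ell^*}_n^2$.

Since $\sigma(\ell)=\ell+\sigma(-\ell)$, the next iterate $\ell^+$ satisfies
\[
\ell^+-\ell^*=\hat P\big(\xi+\sigma(-\ell^*)-\sigma(-\ell)\big).
\]
The difference $\sigma(-\ell^*)-\sigma(-\ell)$ is at most $|\ell-\ell^*|$ in absolute value, and it vanishes where $\ell$ and $\ell^*$ are both positive. Therefore
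\[
\norm{\ell^+-\ell^*}_n\le(1-c)\norm{\ell-\ell^*}_n+10\norm\xi .
\]
By induction all iterates are within $Cc_0\norm{h^*}$ of $\ell^*$, so they stay in the ball if $c_0$ is small. After $C\log n$ steps,
\[
\norm{\ell_2-\ell^*}_{H^*}\le\eps\norm{h^*},\qquad\text{where }\eps=C(\eta+n^{-8}).
\]

\paragraph{The second batch}
Now $H=H_2$. Let $k_0$ be the affine function minimizing $\norm{\xi-k_0}_H$. Since $y=\ell^*+\xi+\sigma(-\ell^*)$,
\[
k:=\ell_3-\ell^*=k_0+k_1+k_2,\qquad k_1=\hat P(\xi-k_0),\quad k_2=\hat P\sigma(-\ell^*).
\]
To bound $k_1$, let $A=\{x\in H:\sum_je_j(x)^2\le\gamma n\}$. We have $\gamma n\ge\max\{Cd,\sqrt n\}$. The tails of $e_1$ and of a $\chi^2$ variable then give $\Pr[H\setminus A\mid H]\le Ce^{-cn^{1/4}}\le n^{-2}$. So the batch lies in $A$ with probability at least $1-1/n$. Define $v\in\R^{d+1}$ by $v_j=\ip{e_j}{(\xi-k_0)\Ind_A}_n/\sqrt{\Pr[H]}$. Its total variance is at most
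\[
\frac1n\E\Big[(\xi-k_0)^2\Ind_A\sum_je_j^2\Big]\le\gamma\norm\xi^2 .
\]
On $H$, $\xi-k_0$ is orthogonal to all affine functions. Hence, by \eqref{eq:subset},
\[
\norm{\E v}=\sup_{g\text{ affine},\ \norm g_H=1}\ip{(\xi-k_0)\Ind_{H\setminus A}}g\le Cn^{-1/2}\norm\xi .
\]
So $\norm v\le C\sqrt\gamma\norm\xi$ with probability $0.99$. When the batch lies in $A$, we have $\norm{k_1}_n^2=\ip{k_1}{\xi-k_0}_n\le\norm{k_1}_H\norm v$. By \eqref{eq:batch}, $\norm{k_1}_H\le C\sqrt\gamma\norm\xi$.

To bound $k_2$, note that $\sigma(-\ell^*)\le|\ell_2-\ell^*|\Ind_{H\setminus H^*}$ on $H$. If $\eta<n^{-8}$, Lemma~\ref{lm:geometry} gives $\Pr[H\setminus H^*\mid H]\le Cn^{-4}$. With probability $0.99$ the batch misses this set, and then $k_2=0$. If $\eta\ge n^{-8}$, the lemma gives $\norm{\sigma(-\ell^*)}_H\le C\eps^{9/8}\norm{h^*}\le C\eps^{1/8}\norm\xi$, and we apply Markov's inequality and \eqref{eq:batch}. In both cases $\norm{k_2}_H\le C\eps^{1/8}\norm\xi$ with probability $0.99$.

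In particular $\norm k_{H^*}\le C\norm\xi$, so Lemma~\ref{lm:geometry} applies to $\ell^*$ and $\ell_3$ as well. The function $\sigma(\ell_3)-h^*-k\Ind_H$ is bounded by $|k|$ in absolute value, and it vanishes outside $(H_2\triangle H^*)\cup(H_3\triangle H^*)$. Its norm is thus at most $C\eps^{1/8}\norm\xi$. By orthogonality,
\[
\norm{y-\sigma(\ell_3)}\le\big(\norm{\xi-k_0\Ind_H}^2+\norm{k_1}_H^2\big)^{1/2}+C\eps^{1/8}\norm\xi\le(1+C\gamma+C\eta^{1/8})\norm\xi .
\]
The failure probabilities sum to less than $0.1$. \qed

\section{Omitted Proofs from Section~\ref{sec:global}}\label{app:global}

\subsection{Proof of Lemma~\ref{lm:slice}}

For $s\sim N(0,1)$, let $h^s(x)=r\sigma(w_S\cdot x+\theta s-t)$ and $m=\E_s\norm{h^s}$. Then $\E_sh^s=\bar h$. For $\beta\ge0$, Cauchy--Schwarz, a Gaussian shift and Fact~\ref{fact:tail}(b) give
\[
m^2\le\E_s[e^{\beta s}]\,\E_s[e^{-\beta s}\norm{h^s}^2]=e^{\beta^2}r^2V(t+\beta\theta)\le e^{\beta^2-\beta\lambda}\norm h^2 .
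\]
With $\beta=\lambda/2$ we get $m^2\le e^{-\lambda^2/4}\norm h^2\le(1-\frac15\min\{1,\lambda^2\})\norm h^2$.

Let $A=\{s:h^s\notin\HH_{p'}\}$. For $s\in A$ we have $\norm{h^s}\le(p'\,\E_x(h^s)^4)^{1/4}$. Jensen's inequality and Fact~\ref{fact:tail}(a) give $\E_s[\norm{h^s}\Ind_A]\le(p'\,\E h^4)^{1/4}\le3\zeta\norm h$.

Now draw $s$ with density $\norm{h^s}\psi(s)/m$. Let $g=mh^s/\norm{h^s}$ if $s\notin A$, and $g=0$ otherwise. Then $g\in\HH_{p'}(S)$, $\norm g\le m$, and the mean of $g$ is within $3\zeta\norm h$ of $\bar h$. The mean of $\err(g)$ is therefore at most
\[
\norm y^2-2\ip y{\bar h}+m^2+6\zeta\norm y\norm h=\err(h)+2\ip y{h-\bar h}-(\norm h^2-m^2)+6\zeta\norm y\norm h .
\]
Some outcome is no worse than the mean. \qed

\subsection{Proof of Lemma~\ref{lm:progress}}

Let $\Delta=\ip{y'}{h-\bar h}$ and $G_\rho(a)=\E_b[(\partial_uh)(X_\rho(a,b))]\ge0$.

\paragraph{A covariance identity}
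We use the following form of the classical Ornstein--Uhlenbeck interpolation, with $a\sim N(0,I)$:
\begin{equation}\label{eq:cov}
\Delta=2\int_0^1\E\big[G_\rho(a)\,y'(X_\rho(a,b))\,(u\cdot b)\big]\,d\rho .
\end{equation}
To check it, replace $y'$ by $f=\E[y'\mid x_S,u\cdot x]$, which changes neither side. Expand $f$ and $h$ in orthonormal Hermite polynomials of $u\cdot x$, with coefficients $f_j(x_S)$ and $h_j(x_S)$. In the variable $u\cdot a$, the coefficient of degree $j-1$ of $G_\rho$ is $\sqrt j(1-\rho^2)^{(j-1)/2}h_j$. That of $\E_b[f(X_\rho(a,b))(u\cdot b)]$ is $\rho\sqrt j(1-\rho^2)^{(j-1)/2}f_j$. Since $2\int_0^1j\rho(1-\rho^2)^{j-1}d\rho=1$, the right side of \eqref{eq:cov} is the absolutely convergent sum $\sum_{j\ge1}\ip{f_j}{h_j}=\Delta$.

\paragraph{The norm of $G_\rho$}
We have $\norm{G_\rho}^2=r^2\theta^2\Pr[z>t,z'>t]$, where $z,z'$ are standard Gaussians of correlation $1-\theta^2\rho^2$. For $t\ge0$, bound this probability by $\Pr[z+z'>2t]$ and use Fact~\ref{fact:tail}(d). For $t<0$, bound it by $\Phi(t)$. In both cases it is at most $\Phi(t)e^{-t_+^2\theta^2\rho^2/4}$. Fact~\ref{fact:tail}(a,c) gives $r^2\theta^2\Phi(t)\le\lambda^2\norm h^2$ and $\lambda^2\le2\theta^2t_+^2+8$. Hence $\norm{G_\rho}^2\le\lambda^2\norm h^2e^{1-\lambda^2\rho^2/8}$, and
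\[
\mathcal E:=4\int_0^1\frac{\norm{G_\rho}^2}{\nu_L(\rho)}d\rho\le C\norm h^2\min\{1,\lambda^2\}.
\]
For $L=1$ this uses $\nu_L\ge1/2$. For $L/2\le\lambda\le L$, substitute $v=\lambda\rho$ and use $\int_0^\infty(1+2v)^2e^{-v^2/8}dv\le C$. Consequently $\kappa':=\Delta/(\norm{y'}\sqrt{\mathcal E})\ge c\kappa$.

\paragraph{The ideal coefficients}
Let $e_\rho(a)=\E[y'(X_\rho(a,b))^2\mid a]$. For Gaussian $a$, the pair $(a,X_\rho(a,b))$ is exchangeable. So, given $\rho_i=\rho$, the point $a_i$ has density $e_\rho/\norm{y'}^2$ with respect to $N(0,I)$. Define
\[
Y_{ij}=\frac{2\norm{y'}\,G_{\rho_i}(a_i)}{\sqrt{\mathcal E}\,\nu_L(\rho_i)\,e_{\rho_i}(a_i)}\;y_{ij}.
\]
The definition of $\mathcal E$ gives $\E Y_{ij}^2\le1$, and \eqref{eq:cov} gives $\E[Y_{ij}\,u\cdot b_{ij}]=\kappa'$. (Points with $e_\rho(a)=0$ contribute nothing to \eqref{eq:cov}.)

Put $M=J^{1/4}$ and $\tilde Y_{ij}=Y_{ij}\Ind\{|Y_{ij}|\le M\}$. By H\"older's inequality, truncation changes the last expectation by at most $3^{1/4}\Pr[|Y_{ij}|>M]^{1/4}\le2J^{-1/8}$. Let $n=Jm\ge\max\{d,J^2\}$. The $J$ blocks indexed by $i$ are independent. Within a block, the averages of $\tilde Y_{ij}\,u\cdot b_{ij}$ and of $\tilde Y_{ij}^2$ each have second moment at most $M^2$. By Chebyshev's inequality and Fact~\ref{fact:std}(b), with probability at least $1-3J^{-1/4}$,
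\[
\frac1n\sum_{i,j}\tilde Y_{ij}\,u\cdot b_{ij}\ge\kappa'-3J^{-1/8},\qquad\frac1n\sum_{i,j}\tilde Y_{ij}^2\le2,
\]
and the matrix with columns $b_{ij}$ has operator norm at most $3\sqrt n$.

\paragraph{A vector in the span}
Let $Y^\circ_{ij}=Y_{ij}$ if every member of the group containing $(i,j)$ has $|Y|\le M$, and let $Y^\circ_{ij}=0$ otherwise. The vector $Z=\frac1n\sum Y^\circ_{ij}b_{ij}$ is a linear combination of group sums, so it lies in $S'\cap S^\perp$. Because the groups are sorted, $Y^\circ$ and $\tilde Y$ differ on at most one group per block. Their Euclidean distance is thus at most $M\sqrt{n/J}$. The operator norm bound now gives
\[
\norm Z\le3\sqrt2,\qquad u\cdot Z\ge\kappa'-3J^{-1/8}-3J^{-1/4}\ge\kappa'/2 .
\]
Therefore $\lambda(S')^2\le\lambda^2\big(1-(u\cdot Z)^2/\norm Z^2\big)\le\lambda^2(1-\kappa'^2/72)$. \qed

\subsection{Proof of Lemma~\ref{lm:clip}}

We have $\E\Lambda\le N\norm{y_0}^2$. Let $A$ be the event that $\omega_Sy_0^2>\Lambda$ for a new labeled point. By exchangeability, $\Pr_{q_S}[A]$ has mean at most $1/(N+1)$. So with probability $0.99$, both $\Lambda\le200N\norm{y_0}^2$ and $\Pr_{q_S}[A]\le200/N$. Then $|\ip{y_0-y'}g|\le\norm{y_0}\,\E[g^2\Ind_A]^{1/2}$, and
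\[
\E[g^2\Ind_A]=\E_{q_S}[\omega_Sg^2\Ind_A]\le\big(200\,\E[\omega_Sg^4]/N\big)^{1/2}
\]
by Cauchy--Schwarz. \qed

\subsection{Proof of Lemma~\ref{lm:inflate}}

With $k=k_S$, we have $\omega_S(x)=(1+1/k)^{(k-1)/2}e^{-\norm{x_S}^2/(2k+2)}\le2e^{-\norm{x_S}^2/(4k)}$. If $h$ is a positive constant or $t\le2T/3$, its bias is at least $e^{5T^2/18}p\ge cT^2p$ by Fact~\ref{fact:tail}(d), and Fact~\ref{fact:tail}(a) finishes the proof.

Otherwise $\theta t\le\lambda(S)\le T/3$ gives $\theta\le1/2$. Let $z=w\cdot x$. We can write $w_S\cdot x=(1-\theta^2)z+\theta\sqrt{1-\theta^2}\,s$ with $s\sim N(0,1)$ independent of $z$. If $z>t$ and $|s|\le T/2$, then $\norm{x_S}\ge w_S\cdot x\ge T/4$. Hence, for $z>t$,
\[
\E[\omega_S\mid z]\le2e^{-T^2/(64k)}+2\Pr[|s|>T/2]\le Ck/T^2 .
\]
Multiply by $h^4$, take expectations, and apply Fact~\ref{fact:tail}(a). \qed

\subsection{Proof of Lemma~\ref{lm:fit}}

Let $\Phi(T')=p'$. By Fact~\ref{fact:tail}(d), $T^2\le T'^2\le T^2+8\log(1/\zeta)$. Consider $g_{w,t}=\sigma(w\cdot x-t)/\sqrt{V(t)}$ for unit $w\in S$ and $t\le T'$. Along a unit-speed curve in $(w,t)$, the derivative of $\sigma(w\cdot x-t)$ has norm $\sqrt{\Phi(t)}$. So the derivative of $g_{w,t}$ has norm at most $\sqrt{\Phi(t)/V(t)}\le T'+2$. For $t\le-1/\zeta$, $g_{w,t}$ is within $2\zeta$ of the constant $1$. A grid of parameters, together with this constant, therefore gives a $C\zeta$-net $\mathcal G$ of the unit-norm members of $\HH_{p'}(S)$, of size $(T/\zeta)^{O(k_S)}$.

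Let $y'=\textsc{Clip}(y,S,N)$ with $N=\lceil\zeta^{-8}k_S/(T^2p)\rceil$. Lemma~\ref{lm:clip} and Lemma~\ref{lm:inflate}, the latter applied with $p'$, give $|\ip{y-y'}g|\le C\zeta\norm y$ for all $g\in\mathcal G$. Under $q_S$, the variable $\omega_Sy'g$ has mean $\ip{y'}g$ and second moment $\E[\omega_Sy'^2g^2]\le\Lambda\le200N\norm y^2$. Use the median of means on one common sample of size $O(N\zeta^{-2}\log(2|\mathcal G|))$. With probability $0.98$ overall, we obtain estimates $\hat c_g$ within $C\zeta\norm y$ of $\ip yg$ for all $g\in\mathcal G$.

Let $\hat g$ have the largest estimate $\hat c$, and return $\hat c_+\hat g$. Its error is at most $\norm y^2-\hat c_+^2+C\zeta\norm y^2$. Every nonnegative multiple of a unit-norm $g\in\HH_{p'}(S)$ has error at least $\norm y^2-\ip yg_+^2\ge\norm y^2-\hat c_+^2-C\zeta\norm y^2$. \qed

\subsection{Proof of Proposition~\ref{pr:search}}

\paragraph{Cost}
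There are $O(\log T/\gamma)$ calls to \textsc{Expand}. Each adds at most $J^2$ dimensions, so $J$ and $k_S$ are always $(\log T/\gamma)^{O(1)}$. Line 4 of \textsc{Expand} therefore uses $O(d\log T/\gamma)+(\log T/\gamma)^{O(1)}$ queries in total. Clipping and energy sampling use $\gamma^{-O(1)}/p$ queries at the first three scales. Together with \textsc{Fit}, they use $(\log T/\gamma)^{O(1)}/(T^2p)$ queries afterwards. Since $T^2p\le1$ and every fixed power of $\log T$ is $O(T^2)$, the query bound follows.

All steps except \textsc{Fit} take time $\poly(d/(\gamma p))$. For some constant $a$, the extra factor in \textsc{Fit} is
\[
(T/\gamma)^{O(k_S)}\le\exp(\gamma^{-a}\log^aT)\le\exp(\gamma^{-2a}+\log^{2a}T)\le2^{\poly(1/\gamma)}/p .
\]

\paragraph{Correlation at a bad subspace}
If $\norm y=0$, the output is zero. Otherwise choose units so that $\norm y=1$. Let $h$ minimize the error over $\HH_p$, so that $\opt_p=1-\norm h^2$, and put $B^2=\err(h_0)+\gamma^{16}$. Call $S$ \emph{good} if some member of $\HH_{p'}(S)$ has error at most $\opt_p+\gamma B^2$, and \emph{bad} otherwise. A good subspace stays good when enlarged. Since $C\zeta\le\gamma B^2$, Lemma~\ref{lm:fit} reduces the claim to showing that the final $S$ is good with probability $0.95$.

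If $h$ is constant or $\norm h^2\le\gamma B^2$, every subspace is good. So assume otherwise; then $B\le\gamma^{-1/2}$. A bad subspace has $\lambda(S)>0$.

Both calls to \textsc{Clip} satisfy Lemma~\ref{lm:clip}, except with probability $0.02$. Let $\omega$ and $N$ belong to the current call. At the first three scales, $\omega=1$ and $\E[\omega h^4]/N\le C\gamma^{80}$ by Fact~\ref{fact:tail}(a). At later scales the same bound follows from Lemma~\ref{lm:inflate}, provided that
\begin{equation}\label{eq:proviso}
\lambda(S_1)\le T/3 .
\end{equation}
Since $\omega$ is a function of $x_S$, Jensen's inequality gives the bound for $\bar h$ too. Hence $|\ip{y-h_0-y'}{h-\bar h}|\le CB\gamma^{20}\le\zeta$. Also $\ip{h_0}{h-\bar h}=0$, because $h_0$ is a function of $x_S$.

Put $D=\norm h^2\min\{1,\lambda(S)^2\}$. If $S$ is bad, Lemma~\ref{lm:slice} gives
\[
\ip{y'}{h-\bar h}\ge\frac{\gamma B^2}2+\frac D{10}-4\zeta\ge\frac{\gamma B^2+D}{10}.
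\]
This has two consequences. First, $\norm{y'}\ge\gamma B^2/10$, so a sampling attempt succeeds with probability at least $c\gamma^2B^2/N\ge c\gamma^{18}/N$. By Markov's inequality, a call is abandoned with probability at most $C/J$. Second, since $\norm{y'}\le B$, the parameter of Lemma~\ref{lm:progress} satisfies
\begin{equation}\label{eq:kappa}
\kappa^2\ge\frac{(\gamma B^2+D)^2}{100B^2D}\ge\frac\gamma{25}.
\end{equation}
In particular $J\ge\gamma^{-5}\ge C\kappa^{-8}$.

\paragraph{Convergence}
Call an invocation of \textsc{Expand} \emph{relevant} if $S$ is bad, $\lambda(S)$ and $L$ are as in Lemma~\ref{lm:progress}, and, after the first three scales, \eqref{eq:proviso} holds. Given the past, a relevant call fails to give the conclusion of Lemma~\ref{lm:progress} with probability at most $CJ^{-1/4}$. By the choice of $J$, these probabilities sum to $O(K\gamma^{5/4})=O(\gamma^{1/4})\le0.01$. Assume that no relevant call fails.

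We claim that each scale $L$ begins with $S$ good or $\lambda(S)\le L$. This holds for $L_0\ge T+2$. At a scale $L\ge2$, as long as $S$ is bad and $\lambda(S)>L/2$, each call multiplies $\lambda^2$ by at most $1-c\gamma$, by \eqref{eq:kappa}. So $K$ calls establish the claim for $L/2$. After three scales, either $S$ is good or $\lambda(S_1)\le L_0/8\le(T+2)/4\le T/3$. Thus \eqref{eq:proviso} is available when the induction needs it.

At scale $L=1$, while $S$ is bad we have $D=\norm h^2\lambda^2$. Put $\chi=\gamma+D/B^2$. By the first inequality in \eqref{eq:kappa}, each call decreases $\chi$ by at least $c\chi^2$, and so increases $1/\chi$ by at least $c$. But $0<1/\chi\le1/\gamma$ always. Hence $S$ becomes good within $K$ calls. \qed

\subsection{Proof of Lemma~\ref{lm:select}}

Remove duplicates and put $e_i=\norm{y-h_i}$. For a pair $i,j$, let $g=(h_i-h_j)/\norm{h_i-h_j}$ and $f=y-(h_i+h_j)/2$. Then $e_j^2-e_i^2=2\norm{h_i-h_j}\ip fg$. If $x$ has density $g^2$ with respect to $N(0,I)$, then $f/g$ has mean $\ip fg$ and second moment at most $\norm f^2$. Estimate this mean to within $\gamma\norm f$ by Fact~\ref{fact:std}(c), and let the sign of the estimate decide the winner.

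If $i$ beats $j$, then $e_i^2-e_j^2\le\gamma(e_i+e_j)^2$, so $e_i\le\frac{1+\gamma}{1-\gamma}e_j$. Return a candidate with the most wins. In a tournament, such a candidate reaches every other one by a path of length at most two. \qed

\subsection{Proof of Corollary~\ref{cor:additive}}

Let $p_0=\max\{p,\gamma\eps/(4R^2)\}$. If $h^*\in\HH_{p_0}$, then $\opt_{p_0}\le\err(h^*)$. Otherwise $h^*$ has bias below $\gamma\eps/(4R^2)$, and Fact~\ref{fact:tail}(c) gives $\norm{h^*}^2\le\gamma\eps/4$. In that case
\[
\opt_{p_0}\le\norm y^2\le(1+\gamma)\err(h^*)+(1+1/\gamma)\norm{h^*}^2\le(1+\gamma)\err(h^*)+\eps/2 .
\]
Apply Theorem~\ref{th:main} with $p_0$ and rescale $\gamma$. \qed

\section{Omitted Proofs from Section~\ref{sec:lb}}\label{app:lb}

\subsection{Proof of Theorem~\ref{th:lb}}

Constants in this proof may depend on $\Gamma$. Write $h_w=\sigma(w\cdot x-T)$, $\mu=\mu(T)\le1$ and $V=V(T)$. For a small constant $a>0$, put $D=6/a$, $R_0^2=d+D\sqrt d+(T+D)^2$ and $\beta=\min\{1,\gamma/a^2\}$. Define
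\[
f_w(x)=a\mu\Big\lfloor\frac{h_w(x)}{a\mu}\Big\rfloor\Ind\{h_w(x)\le D\mu,\ \norm x\le R_0\}.
\]
Each query tosses an independent coin. It returns $f_w(x)/\beta$ with probability $\beta$, and $0$ otherwise.

We first bound $\norm{f_w-h_w}^2$. By Fact~\ref{fact:tail}(a), rounding contributes at most $a^2V$, and the region $h_w>D\mu$ contributes at most $24V/D^2$. At any other point where $h_w>0$ is erased, $\norm{\proj_{w^\perp}x}^2>d+D\sqrt d$. This event is independent of $h_w$ and has probability at most $2/D^2$. In total, $\norm{f_w-h_w}^2\le2a^2V$.

For every $g$ we have $\err(g)=\norm{g-f_w}^2+(1/\beta-1)\norm{f_w}^2$. Moreover $\norm{f_w}^2\le V$ and $\gamma(1/\beta-1)\le a^2$. Since $V\ge p/(T+2)^2$ and $T^2\le2\log(1/p)$, we may assume $\eps\le a^2V$. A successful output therefore has $\norm{\hat h-f_w}^2\le(2\Gamma+4)a^2V$. For small $a$ this implies
\begin{equation}\label{eq:close}
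\norm{\hat h-h_w}\le\sqrt V/100 .
\end{equation}

\paragraph{The first bound}
Let $\delta=1/(4(1+T))$. By a volume argument, the unit ball of $\R^{d-1}$ contains a $\delta$-separated set of size at least $\delta^{-(d-1)}\ge4$. Lifting it to a hemisphere gives a $\delta$-separated set $P\subseteq\s^{d-1}$. For distinct $w,w'\in P$, put $s^2=\norm{(w+w')/2}^2\le1-\delta^2/4$. The AM--GM inequality gives $h_wh_{w'}\le\sigma((w+w')\cdot x/2-T)^2$. So $\ip{h_w}{h_{w'}}=0$ if $s=0$, and otherwise, by Fact~\ref{fact:tail}(d),
\[
\ip{h_w}{h_{w'}}\le s^2V(T/s)\le Ve^{-(1-s^2)(1+T^2/2)}\le Ve^{-1/256}.
\]
Thus $\norm{h_w-h_{w'}}>\sqrt V/20$, and \eqref{eq:close} identifies $w$ within $P$.

Draw $w$ uniformly from $P$, and include the coins and the learner's randomness in the transcript. These are independent of $w$. The functions $f_w$ take values in a fixed set of size at most $D/a+1$. So each query adds at most $\beta\log(D/a+1)$ to the mutual information between $w$ and the transcript. Fano's inequality gives
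\[
M\beta\log(D/a+1)\ge\tfrac23\log|P|-\log2\ge\tfrac16(d-1)\log(4+4T).
\]
As $\beta\le\gamma/a^2$, this is the first bound.

\paragraph{The second bound}
Let $w=G/\norm G$ with $G\sim N(0,I)$. Fix $x$ with $\norm x\le R_0$, and put $T_1=T\sqrt d/R_0$. Since $\norm G$ is independent of $w$ and $\Pr[\norm G^2\ge d]\ge c$, we have $\Pr_w[w\cdot x>T]\le C\Phi(T_1)$. The assumption on $d$ gives $T^2\le2\sqrt d$. Hence
\[
T^2-T_1^2\le T^2\big(D\sqrt d+(T+D)^2\big)/d=O(1),
\]
and so $T-T_1=O(1/(1+T))$. By Fact~\ref{fact:tail}(c), $\Phi(T_1)\le p+(T-T_1)\psi(T_1)=O(p)$. Any fixed query therefore returns a nonzero label with probability $O(\beta p)$.

Couple the real run with a run in which every answer is $0$. The two differ with probability $O(M\beta p)$. The output of the second run is independent of $w$. As $h_w$ and $h_{-w}$ are orthogonal, this output satisfies \eqref{eq:close} with probability at most $1/2$. So $2/3\le1/2+O(M\beta p)$, which is the second bound. \qed

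\paragraph{Why $p$ must be supplied}
Take a constant $\gamma$ and $p=\Theta(\eps\log(1/\eps))$ above, and add $\tau\sigma(x_1)$ to every label. For sufficiently small $\tau>0$, success still implies \eqref{eq:close} with $50$ in place of $100$. The reference run now sees the noiseless ReLU $\tau\sigma(x_1)$, of bias $1/2$. If that run stops within $M$ queries with probability $0.9$, the coupling gives $2/3\le0.1+1/2+O(Mp)$. Hence $M=\tilde\Omega(1/\eps)$.

\subsection{Proof of Proposition~\ref{pr:hard}}

Take a graph on $[d]$ with edge set $E\ne\emptyset$ and clique number $k$. Let $y(x)=\sum_{ij\in E}(x_i^2-1)(x_j^2-1)$, so $\norm y^2\le2d^2$, and let $Q(w)=\sum_{ij\in E}w_i^2w_j^2\ge0$. The Motzkin--Straus theorem \cite{MS65} states that $Q^*:=\max_{w\in\s^{d-1}}Q(w)=(1-1/k)/2$.

We have $\E[y\mid w\cdot x=z]=Q(w)(z^4-6z^2+3)$. So the unit-norm ReLU with direction $w$ and threshold $t$ has correlation $\alpha(t)Q(w)$ with $y$, where $\alpha(t)=(t^2-1)\psi(t)/\sqrt{V(t)}$. The function $\alpha$ tends to $0$ at $\pm\infty$, so it attains a positive maximum $\alpha^*$ at some $t^*$. Fix $p\le\min\{1/2,\Phi(t^*)\}$. Then $\opt_p=\norm y^2-(\alpha^*Q^*)^2$.

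A ReLU with direction $w$ has error at least $\norm y^2-(\alpha^*Q(w))^2$, and a constant has error at least $\norm y^2$. With $\gamma=cd^{-4}$, a successful output therefore has a direction $w$ with $Q^*-1/(4d^2)\le Q(w)\le Q^*$. This determines $k$. \qed

\end{document}
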